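\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Cone Factorization Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this note we give a short and elementary proof of the theorem of
Gouveia, Parrilo and Thomas that relates cone lifts of a convex body to
cone factorizations of its slack operator. We turn a lift into a
factorization by discarding the equations of the slice one at a time, with
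no appeal to conic programming duality. We turn a factorization into a lift
by a formula that reads the projection off $n+1$ dual factors. We also show
that the properness hypothesis of the theorem cannot be omitted, even for a
triangle.
\end{abstract}

\maketitle

\section{Introduction}

A convex set with a long description is often the shadow of a set with a
short one. For example, the convex hull of the permutations of
$(1,\ldots,n)$ has $2^n-2$ facets, yet it is a linear image of the set of
doubly stochastic matrices, an affine slice of the orthant $\RR^{n^2}_+$.
A representation $C=\pi(K\cap L)$, with $K$ a cone, $L$ an affine subspace
and $\pi$ a linear map, is known as a {\em $K$-lift} of $C$. Yannakakis
\cite{Yannakakis} discovered that lifts of a polytope to orthants
correspond to nonnegative factorizations of its slack matrix. Gouveia,
Parrilo and Thomas \cite[Theorem~2.4]{GPT} carried this correspondence over
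to all convex bodies and all closed convex cones. A proof of their theorem
has to answer two questions.

\begin{enumerate}
\item {\em Given a slice $K\cap L$ and a projection $\pi$, where do the
factors in the dual cone $K^*$ come from?}
\item {\em Given the factors, where does the linear map $\pi$ come from?}
\end{enumerate}

In \cite{GPT}, Question (1) is answered by setting up a conic program,
dualizing it, and quoting strong duality with dual attainment under
Slater's condition. We replace all of this by a one-paragraph induction
that compares two ratios. Question (2) is answered in \cite{GPT} by
defining an affine space in a product space and projecting it. One must
then show that the projection misses the origin, that a map is well defined
on its intersection with $K$, that this map is affine, and that it extends
to a linear map. We write $\pi$ down first and define $L$ afterwards, so
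none of these steps arises.

The note has two further sections. Section~\ref{sec:bodies} contains the
definitions, the theorem (Theorem~\ref{thm:main}) and its proof. The only
facts it quotes are Minkowski's theorem and the bipolar theorem, both of
which are also used in \cite{GPT}, and Remark~\ref{rem:background} derives
even these from our one lemma. In Section~\ref{sec:polygons} we take up the
question, raised in \cite{GPT} after the proof of the theorem, of whether
its properness hypothesis can be removed. Proposition~\ref{prop:improper}
shows that it cannot.

The theorem has been revisited several times; see \cite{FGPST} for a survey
of its uses. The argument of \cite{GPT} is the one presented by Thomas
\cite{Thomas} and adapted to non-compact sets by Wang and Zhi
\cite{WangZhi}. The brief sketch for semidefinite lifts of polytopes in
\cite[Theorem~3.3]{FGPRT} quotes the conic Farkas lemma for Question (1)
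and refers elsewhere for Question (2). The closest work to ours is that of
Dannem\"uller and Netzer \cite[Theorem~3.6]{DN} on operator systems. They
obtain the dual factors as extensions of positive maps, by quoting
Arveson's extension theorem, and they keep the product space construction
for the converse.

Several of our ingredients are borrowed. Like \cite{DN}, we view a dual
factor as an extension. Lemma~\ref{lem:extension} is an affine form of the
extension theorem of M.~Riesz \cite{Riesz}, and its proof is the classical
one-dimensional step of Helly, Riesz, Hahn and Banach. The choice of the
primal factors, the extension of the dual factors to the whole polar, and
the shape of the equations for $L$ come from \cite{GPT}. What we add are
two shortcuts that we have not seen in earlier proofs: the identity
\eqref{eq:linear}, which lets us work with affine functions throughout and
never homogenize, and the formula \eqref{eq:pi} for the projection.

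\section{Lifts and factorizations of convex bodies}
\label{sec:bodies}

We use the setting of \cite{GPT}. Let $C\subset\RR^n$, $n\ge1$, be a {\em
convex body}, that is, a compact convex set with the origin as an interior
point. Let $K\subset\RR^m$ be a closed convex cone with nonempty interior.
The {\em polar} of $C$ and the {\em dual} of $K$ are
\[
C^\circ=\{y : \ip{x}{y}\le 1 \text{ for all } x\in C\},
\qquad
K^*=\{b : \ip{w}{b}\ge 0 \text{ for all } w\in K\}.
\]
The polar is again a convex body. We write $\ext(C)$ for the set of extreme
points of $C$. Two textbook facts will be used: a compact convex subset of
$\RR^n$ is the convex hull of its extreme points ({\em Minkowski's
theorem}), and $(C^\circ)^\circ=C$ (the {\em bipolar theorem}); see
\cite[Corollary~18.5.1 and Theorem~14.5]{Rockafellar}.

\begin{definition}
The body $C$ has a {\em $K$-lift} if $C=\pi(K\cap L)$ for some affine
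subspace $L\subset\RR^m$ and some linear map $\pi:\RR^m\to\RR^n$. The lift
is {\em proper} if $L$ contains an interior point of $K$.
\end{definition}

\begin{definition}
The {\em slack operator} of $C$ is the function $S_C(x,y)=1-\ip{x}{y}$ on
$\ext(C)\times\ext(C^\circ)$. A {\em $K$-factorization} of $S_C$ is a pair
of arbitrary maps $A:\ext(C)\to K$ and $B:\ext(C^\circ)\to K^*$ with
\begin{equation}\label{eq:factorization}
\ip{A(x)}{B(y)}=1-\ip{x}{y}
\end{equation}
for all $x\in\ext(C)$ and $y\in\ext(C^\circ)$.
\end{definition}

The following lemma removes the equations of a slice one at a time.

\begin{lemma}\label{lem:extension}
Let $Q\subset\RR^m$ be convex and let $L$ be an affine subspace that meets
the interior of $Q$. If an affine function $f:\RR^m\to\RR$ is nonnegative
on $Q\cap L$, then it agrees on $L$ with an affine function
$g:\RR^m\to\RR$ that is nonnegative on $Q$.
\end{lemma}

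\begin{proof}
We induct on the codimension of $L$. If $L=\RR^m$, take $g=f$. Otherwise
write $L=\{w\in L' : h(w)=0\}$, where $L'$ is an affine subspace of
dimension $\dim L+1$ and $h:\RR^m\to\RR$ is affine. Since $L$ meets the
interior of $Q$, the function $h$ takes both signs on $Q\cap L'$. For any
$u,v\in Q\cap L'$ with $h(u)>0>h(v)$, the convex combination
$\frac{h(u)v-h(v)u}{h(u)-h(v)}$ lies in $Q\cap L$. Hence
$h(u)f(v)-h(v)f(u)\ge0$, that is,
\[
\frac{f(v)}{h(v)}\le\frac{f(u)}{h(u)}.
\]
Choose $\lambda\in\RR$ between the supremum of the left side and the
infimum of the right side. Then $f-\lambda h$ agrees with $f$ on $L$ and is
nonnegative on $Q\cap L'$. Now apply the induction hypothesis to $L'$ and
$f-\lambda h$.
\end{proof}

This is all the preparation that the theorem needs.

\begin{theorem}[Gouveia, Parrilo and Thomas]\label{thm:main}
Let $C$ and $K$ be as above.
\begin{enumerate}
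\item[(a)] Whenever $C$ has a proper $K$-lift, $S_C$ has a
$K$-factorization.
\item[(b)] Whenever $S_C$ has a $K$-factorization, $C$ has a $K$-lift.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $C=\pi(K\cap L)$ be a proper lift. For each $x\in\ext(C)$ pick
$A(x)\in K\cap L$ with $\pi(A(x))=x$. Fix $y\in\ext(C^\circ)$. The function
$f(w)=1-\ip{\pi(w)}{y}$ is nonnegative on $K\cap L$. It vanishes at some
$w_0\in K\cap L$, because otherwise $\max_{x\in C}\ip{x}{y}<1$ and $y$
would be an interior point of $C^\circ$. By Lemma~\ref{lem:extension}, $f$
agrees on $L$ with an affine function $g$ that is nonnegative on $K$. The
points $0$ and $2w_0$ lie in $K$, and
\begin{equation}\label{eq:linear}
g(0)+g(2w_0)=2g(w_0)=0,
\end{equation}
so $g(0)=0$. Thus $g=\ip{\cdot}{B(y)}$ for some $B(y)\in K^*$, and the
equality $g(A(x))=f(A(x))$ is \eqref{eq:factorization}.

(b) Let $A,B$ be a $K$-factorization. Write each $y\in C^\circ$ as a convex
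combination of extreme points, and let $B(y)\in K^*$ be the same
combination of their images. Then \eqref{eq:factorization} holds for all
$x\in\ext(C)$ and all $y\in C^\circ$. Let $e_1,\ldots,e_n$ be the standard
basis, choose $\varepsilon>0$ with every $\varepsilon e_j$ in $C^\circ$,
and define a linear map and an affine subspace by
\begin{align}
\pi(w)_j&=\varepsilon^{-1}\ip{w}{B(0)-B(\varepsilon e_j)},
\qquad j=1,\ldots,n, \label{eq:pi}\\
L&=\{w\in\RR^m : \ip{w}{B(y)}=1-\ip{\pi(w)}{y}
\text{ for all } y\in C^\circ\}. \label{eq:L}
\end{align}
For $x\in\ext(C)$, equation \eqref{eq:factorization} gives
$\pi(A(x))_j=\varepsilon^{-1}\bigl(1-(1-\varepsilon x_j)\bigr)=x_j$, and
hence also $A(x)\in L$. So the convex set $\pi(K\cap L)$ contains
$\ext(C)$, and therefore contains $C$. On the other hand, if
$w\in K\cap L$, then $1-\ip{\pi(w)}{y}=\ip{w}{B(y)}\ge0$ for all
$y\in C^\circ$, so $\pi(w)\in(C^\circ)^\circ=C$.
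\end{proof}

\begin{remark}\label{rem:background}
The two textbook facts enter only in part (b). Their usual proofs work with
Lemma~\ref{lem:extension}, applied to a line, in place of a separation
theorem. We include them to show that no work is hidden there.
\begin{enumerate}
\item {\em The bipolar theorem.} Clearly $C\subseteq(C^\circ)^\circ$. Given
$p\notin C$, let $t\in(0,1)$ be the largest number with $tp\in C$. Apply
the lemma to $C$, the line $\RR p$ and an affine $f$ with $f(sp)=1-s/t$.
Since $g(0)=1$, we have $g=1-\ip{\cdot}{y}$ with $y\in C^\circ$. Since
$g(p)<0$, we get $p\notin(C^\circ)^\circ$.
\item {\em Minkowski's theorem.} Induct on the dimension of the compact
convex set $D$, working in its affine hull; dimension zero is trivial. Each
point of $D$ lies on a segment between boundary points, so it suffices to
treat a boundary point $p$. Apply the lemma to $D$, the line through $p$
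and an interior point $q$, and an affine $f$ with $f(p)=0$ and $f(q)=1$.
The set $\{x\in D: g(x)=0\}$ contains $p$ and has smaller dimension, and
its extreme points are extreme in $D$. The induction hypothesis finishes
the proof.
\end{enumerate}
\end{remark}

Both constructions can be carried out by hand. We run them on the disk,
where they produce the factorization given in \cite[Example~2.7]{GPT}.

\begin{example}
Let $K$ be the cone of $2\times2$ positive semidefinite matrices, and put
$\pi(X)=\bigl(\tfrac12(X_{11}-X_{22}),X_{12}\bigr)$. A symmetric matrix $X$
lies in $K$ exactly when $\|\pi(X)\|\le\frac12\tr X$. So the zero set $L$
of $h(X)=\tr X-2$ gives a proper lift of the unit disk. Let $y$ be a unit
vector. Among the matrices in $K$ with a given trace, the least value of
$f(X)=1-\ip{\pi(X)}{y}$ is $-h(X)/2$. The single step of
Lemma~\ref{lem:extension} therefore has $\lambda=-1/2$, and
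\[
g(X)=\tfrac12\tr X-\ip{\pi(X)}{y}=\ip{X}{B(y)},
\qquad
B(y)=\frac12\begin{pmatrix}1-y_1&-y_2\\-y_2&1+y_1\end{pmatrix}.
\]
Starting instead from this $B$ and taking $\varepsilon=1$, we find
\[
B(0)-B(e_1)=\frac12\begin{pmatrix}1&0\\0&-1\end{pmatrix},
\qquad
B(0)-B(e_2)=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Thus \eqref{eq:pi} returns the map $\pi$, and each equation in \eqref{eq:L}
reduces to $\tr X=2$.
\end{example}

\section{Improper lifts of polygons}
\label{sec:polygons}

Properness was used only once above, to make $h$ take both signs. By
\cite[Corollary~2.6]{GPT} it can be dropped for the class of {\em nice}
cones, which includes orthants and positive semidefinite cones. We close by
showing that it cannot be dropped in general. This section is not needed
for the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:improper}
Let $P\subset\RR^2$ be a convex polygon with the origin in its interior.
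There is a full-dimensional closed convex cone $K\subset\RR^4$ such that
$P$ has a $K$-lift but $S_P$ has no $K$-factorization.
\end{proposition}

\begin{proof}
Let $D\subset\RR^3$ be the Minkowski sum of $P\times\{0\}$ and the closed
unit ball. Since $D$ is a convex body, $K=\{(t,tz): t\ge0,\ z\in D\}$ is a
full-dimensional closed convex cone. For $x\in\RR^2$, the point $(x,1)$
lies in $D$ exactly when $x\in P$. Hence $L=\{(1,x,1):x\in\RR^2\}$ and the
projection onto the two middle coordinates give a $K$-lift of $P$.

Suppose that $A,B$ is a $K$-factorization of $S_P$. Take a vertex $x$ of
$P$, and let $y_1,y_2\in\ext(P^\circ)$ correspond to the two edges through
$x$. Evaluating at the other endpoints of these edges shows that
$S_P(\cdot,y_1)$ and $S_P(\cdot,y_2)$ are linearly independent. Hence so
are $B(y_1)$ and $B(y_2)$.

Some edge misses $x$, so $A(x)\ne0$, and $A(x)=(t,tz)$ with $t>0$ and
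$z\in D$. The point $z$ lies in a closed unit ball contained in $D$, say
with center $c$. Each affine function $g_i(u)=\ip{(1,u)}{B(y_i)}$ is
nonnegative on this ball and vanishes at $z$. It is therefore a multiple,
possibly zero, of $u\mapsto\ip{z-u}{z-c}$. This makes $B(y_1)$ and $B(y_2)$
linearly dependent, a contradiction.
\end{proof}

\end{document}
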